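# How Independent Must the Errors of a Fallible Automaton Be?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Deterministic Finite Automata, Membership Queries, Persistent Errors, Limited Independence, Distribution-Free Learning

## 1. Introduction

Consider an engineer who must recover the intended behavior of a defective device. She can run the device on any input, but it repeats its mistakes, and she has no working copy to compare it with. She can hope to separate the design from the defects because the design is simple and the defects look random. But defects have causes, and these may be simple too. How random must the mistakes be before they can be corrected?

Ron and Rubinfeld [16] showed how to learn a Deterministic Finite Automaton (DFA) under the uniform distribution from an expert whose errors are persistent and fully independent. They also outlined an extension to errors that are $k$-wise independent, for an unspecified constant $k$. We ask which $k$ is needed, and how much can be corrected for each $k$.

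Suppose that the target has $n$ states, the expert's error rate is $\eta\le 1/2-\gamma$, and we want the correct labels of an arbitrary list of $T$ distinct strings of length at most $L$. We prove the following.

1. **Three-wise independence allows essentially no correction.** For targets with $O(L)$ states, even a procedure that sees all of the expert's answers mislabels each string with probability arbitrarily close to $\eta$ (Theorem 3).
2. **Four-wise independence allows all but about $\sqrt T$ strings to be corrected.** A polynomial time algorithm outputs a DFA that errs on at most $\mathrm{poly}(n,L,|\Sigma|,1/\gamma)\cdot\sqrt T$ strings of the list (Theorem 1).
3. **No larger constant improves on $\sqrt T$.** For every fixed $k$, with $n$ and $L$ polylogarithmic in $T$, every procedure can be forced to make $\sqrt T/\mathrm{polylog}\,T$ mistakes, whatever its running time (Theorem 4).

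These three results are unconditional. Under the hypergraphic planted clique conjecture, even full independence does not let a polynomial time algorithm improve the exponent $1/2$ (Theorem 5).

Because the list is arbitrary, we also obtain a learning algorithm for *every* input distribution. Its error is at most $\epsilon$ plus the total weight of the strings whose individual probability exceeds $\epsilon^2/\mathrm{poly}$ (Theorem 2). The exponent 2 is optimal. This answers the question about non-uniform distributions raised in [16, Section 9.4].

The main difficulty is that four-wise independence gives only polynomial tail bounds. To reach $\sqrt T$ we cannot afford even one statistical test per string. Our algorithm therefore partitions the prefixes of the list using only $\mathrm{poly}(n,L,|\Sigma|)$ quadratic statistics of the expert's answers. It rounds these so that, with high probability, its choices do not depend on the errors at all.

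## 2. Related Results

The closest work is [16]. We take two ideas from it: estimating the error rate from $n+1$ strings, two of which must reach the same state, and labeling a pair (class of prefixes, suffix) by a majority vote. The outline in [16, Section 9.1] replaces Hoeffding's inequality by a moment inequality. The analysis there takes union bounds over exponentially many events, which a moment inequality of constant order does not directly support, so we partition the prefixes in a different way. We know of no earlier work that determines the independence needed, or the number of errors that must remain.

Errors that are not persistent can be removed by repetition [18]. Several algorithms for DFAs tolerate persistent faults when a second oracle supplies *correct* counterexamples. Angluin, Kriķis, Sloan and Turán [4] allow malicious errors, with running time polynomial in their number. Bshouty and Owshanko [6] treat an incomplete membership oracle, and Chen, Trivedi and Velasquez [8] treat randomly flipped answers. Our learner never receives a label that it can trust. Ye et al. [20] study the behavior of Angluin's algorithm [3] on noisy devices. They find experimentally that it does well on random noise and poorly on structured noise. Thresholds on the degree of independence have been studied for other problems, for example in [5], [7].

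Several of our tools come from elsewhere. Bounding the variance of a quadratic statistic by four-wise independence is familiar from [2]. Saks and Zhou [19] used randomly shifted rounding to decouple a computation from the randomness it reuses, and the same device underlies reproducible learning [9]. Our observation table is a real-valued form of Angluin's, and its progress is shown by the telescoping argument of Rivest and Schapire [15]. Lemma 7 is the biased form of a theorem of O'Donnell and Zhao [14], proved by their method (see also [17]). We combine it with an overlap computation of the kind used for low-degree likelihood ratios [10]. The reduction in Theorem 5 follows the pattern of those for tensor problems [12], [21].

## 3. Preliminaries

Let $\Sigma$ be an alphabet with $|\Sigma|\ge2$, and let $\lambda$ be the empty string. The target is a DFA with at most $n$ states, where $n$ is known. We write $A(x)=1$ if it accepts $x$, and $A(x)=-1$ otherwise.

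**Definition.** A *$k$-wise independent expert of rate $\eta$* for $A$ is a random function $\mathcal E:\Sigma^*\to\{-1,1\}$ such that, for any $k$ distinct strings $x$, the events $\mathcal E(x)\ne A(x)$ are independent and each has probability $\eta$.

The function $\mathcal E$ is drawn once, and the learner may query it on any string. The rate is unknown and satisfies $\eta\le1/2-\gamma$. Put
$$\rho=1-2\eta\ge2\gamma,\qquad F(x)=\mathbb E\,\mathcal E(x)=\rho A(x),\qquad \xi(x)=\mathcal E(x)-F(x).$$
For a finite nonempty set $B$ of strings, $F_B(v)$ and $\mathcal E_B(v)$ denote the averages of $F(uv)$ and $\mathcal E(uv)$ over $u\in B$.

Until Section 7 the expert is four-wise independent.

**Observation 1.** *The random variables $\xi(x)$, and $\xi(x)\xi(x')$ for unordered pairs $x\neq x'$, are pairwise orthogonal and have second moments at most 1.*

Indeed, the product of two different such variables involves at most four strings, and one of these appears exactly once.

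The input is a confidence parameter $0<\delta<1$ and a set $X$ of $T$ strings of length at most $L$, where $L\ge1$. The set $X$ is chosen independently of $\mathcal E$. Let $U$ be the set of all prefixes of members of $X$, and put
$$\ell=L+1,\qquad s=\lceil\sqrt{\ell T}\rceil .$$
We assume $T>s$, since otherwise every hypothesis meets our error bound.

**Definition.** A string is *heavy* if it is a suffix of more than $s$ members of $X$, and *light* otherwise. Let $H$ be the set of heavy strings, and let $Z=\{\sigma v:\ \sigma\in\Sigma,\ v\in H,\ \sigma v\notin H\}$.

The set $H$ contains $\lambda$ and is closed under taking suffixes. We have $|H|\le \ell T/s\le s$, and hence $|Z|\le|\Sigma|s$. Members of $Z$ have length at most $L$. Every string $x\notin H$ has exactly one suffix in $Z$, namely its shortest light suffix.

## 4. Overview of the Algorithm

We would like to label $x=uz$, where $z\in Z$, by a majority vote of $\mathcal E(u'z)$ over the prefixes $u'$ that resemble $u$. The algorithm has three ingredients.

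1. **Contrasts.** We compare the average behavior of two *sets* of prefixes on a weighted set of suffixes. Larger sets are less noisy, so they can tolerate larger weights. The variance of the comparison therefore stays small (Subsection 5.1).
2. **A partition of $U$.** The classes are the states of a small automaton, and each of its transitions defines a contrast. A strong contrast lets us refute a transition, and this can happen only $n^2|\Sigma|$ times (Subsection 5.2). If all contrasts are weak, the class averages predict the labels well.
3. **Rounding.** The variance bounds hold only for statistics chosen independently of the expert. Random rounding couples the actual run to a run that never consults the expert (Subsection 5.3).

We use the parameters
$$h=\lceil\log_2|U|\rceil,\qquad K=8\ell+4h+3,\qquad M=(n^2|\Sigma|+1)\big((2\ell+1)(n|\Sigma|+1)+4h\big),$$
and we let $g$ be the least power of two with
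$$g\ge 30M\sqrt{\ell s}/\delta .$$
Since $|U|\le|\Sigma|^{\ell}$, we have $K=O(\ell\log|\Sigma|)$ and $M=O(n^3|\Sigma|^2\ell)$.

## 5. The Correcting Algorithm

### 5.1. Estimating contrasts

**Definition.** A *contrast* is a triple $c=(B,B',w)$. Here $B$ and $B'$ are finite nonempty sets of strings, and $w$ assigns nonnegative integers to the strings of length at most $L$, subject to
$$\sum_v w(v)\le s^2,\qquad \max_v w(v)\le\min(s,|B|,|B'|).\tag{1}$$
Let $f_c=F_B-F_{B'}$. The *strength* of $c$ and the *score* of a string $u$ are
$$\|c\|=\Big(\sum_v w(v)f_c(v)^2\Big)^{1/2},\qquad t_c(u)=\sum_v w(v)F(uv)f_c(v).$$
A *test* is a function $t=t_c/d$, specified by $c$ and a number $d\ge\max(\sqrt s,\|c\|)$. We write $t(G)$ for the average of $t$ over a finite nonempty set $G$. A *statistic* is either a strength $\|c\|$ or an average $t(G)$.

The value $t(u)$ depends only on the state that $u$ reaches in the target. Moreover,
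$$t(B)-t(B')=\|c\|^2/d.\tag{2}$$

We first estimate the error rate.

**Lemma 1.** *With $\mathrm{poly}(n,s)$ queries we can compute $\hat\kappa$ such that $\mathbb E|\hat\kappa-\rho^2|\le1/s$.*

**Proof:** Fix distinct strings $u_0,\dots,u_n$ of equal length, and a set $V$ of $(n+1)^2s^2$ strings of equal length. For $i<j$, let $\kappa_{ij}$ be the average of $\mathcal E(u_iv)\mathcal E(u_jv)$ over $v\in V$. Its terms are pairwise independent, so its variance is at most $1/|V|$. Its mean is at most $\rho^2$, with equality when $u_i$ and $u_j$ reach the same state, and some pair does. Hence $\hat\kappa=\max\kappa_{ij}$ satisfies
$$\mathbb E|\hat\kappa-\rho^2|\le\mathbb E\max_{i<j}|\kappa_{ij}-\mathbb E\kappa_{ij}|\le\sqrt{(n+1)^2/|V|}=1/s.\qquad\blacksquare$$

**Lemma 2.** *From the description of a statistic $\varphi$ and queries to $\mathcal E$, we can compute in polynomial time an estimate $\hat\varphi$. For every fixed statistic, $\mathbb E|\hat\varphi-\varphi|\le14\sqrt{\ell s}$.*

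**Proof:** Let $c=(B,B',w)$ be the contrast involved, and let $\beta=\mathbf 1_B/|B|-\mathbf 1_{B'}/|B'|$. Let $\alpha=\beta$ if $\varphi=\|c\|$, and let $\alpha=\mathbf 1_G/|G|$ if $\varphi=t(G)$. Write $F_\alpha(v)=\sum_u\alpha(u)F(uv)$, and let $|\cdot|$ denote the Euclidean norm. Then $|\alpha|^2\le2$, $|F_\alpha(v)|\le2$ and $|\beta|^2\le1/|B|+1/|B'|$.

We estimate $Q=\sum_v w(v)F_\alpha(v)f_c(v)$, which equals $\|c\|^2$ in the first case and $d\cdot t(G)$ in the second. The estimate is
$$\hat Q=\sum_v w(v)\Big(\sum_{u\ne u'}\alpha(u)\beta(u')\mathcal E(uv)\mathcal E(u'v)+\hat\kappa\langle\alpha,\beta\rangle\Big).$$
Since $F^2=\rho^2$, substituting $\mathcal E=F+\xi$ gives
$$\hat Q-Q=\sum_v w(v)Y_v+(\hat\kappa-\rho^2)\langle\alpha,\beta\rangle\sum_v w(v),\tag{3}$$
where
$$Y_v=\sum_{u\ne u'}\alpha(u)\beta(u')\xi(uv)\xi(u'v)+\sum_u\xi(uv)\big[\alpha(u)f_c(v)+\beta(u)F_\alpha(v)-2\alpha(u)\beta(u)F(uv)\big].$$
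By Observation 1,
$$\mathbb EY_v^2\le2|\alpha|^2|\beta|^2+3\big(|\alpha|^2f_c(v)^2+|\beta|^2F_\alpha(v)^2+4|\alpha|^2|\beta|^2\big)\le40|\beta|^2+6f_c(v)^2 .$$

If $v\ne v'$ have the same length, then $Y_v$ and $Y_{v'}$ involve disjoint sets of strings, so they are orthogonal by Observation 1. There are at most $\ell$ lengths. Condition (1) gives $w(v)|\beta|^2\le2$ and $w(v)\le s$. Therefore
$$\mathbb E\Big(\sum_v w(v)Y_v\Big)^2\le\ell\sum_v w(v)^2\,\mathbb EY_v^2\le\ell\big(80s^2+6s\|c\|^2\big).$$
By Lemma 1, the last term of (3) has expected absolute value at most $2s$. Altogether,
$$\mathbb E|\hat Q-Q|\le14\sqrt{\ell s}\cdot\max(\sqrt s,\|c\|).$$

For $\varphi=t(G)$, take $\hat\varphi=\hat Q/d$, and the claim follows. For $\varphi=\|c\|$, take $\hat\varphi=\max(\hat Q,0)^{1/2}$. If $\|c\|\ge\sqrt s$, use $|\hat\varphi-\varphi|\le|\hat Q-Q|/\|c\|$. Otherwise use $|\hat\varphi-\varphi|\le|\hat Q-Q|^{1/2}$ and Jensen's inequality. ∎

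### 5.2. Partitioning the prefixes

In this subsection we assume that every request for a statistic is answered to within $\pm g$.

We keep a prefix-closed set $R$ of strings, initially $\{\lambda\}$, and a table whose rows are indexed by $\{\lambda\}\cup R\Sigma$. Each column is a pair $(t,y)$ of a test and a string. Initially there are no columns. The entry in row $u$ and column $(t,y)$ is the answer to a request for $t(uy)$. It is requested once and never changed.

Two rows are *separated* if their entries in some column differ by more than $2g$. Separated rows reach different states of the target, and they remain separated as the table grows.

> **Procedure *Partition-Prefixes*.** Repeat the following round.
>
> 1. Fill in the table. While some row $r\sigma$ is separated from every member of $R$, add it to $R$ and fill in the new rows.
> 2. Let $\tau(r,\sigma)$ be the first member of $R$ that is not separated from $r\sigma$. Let $[u]\in R$ be the state that $u$ reaches from $\lambda$ under $\tau$. Let $C_r=\{u\in U:[u]=r\}$.
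> 3. Form the contrast $c_0=(\{\lambda\},C_\lambda,\mathbf 1_X)$. For $r\in R$ and $\sigma\in\Sigma$, let $w_{r,\sigma}(v)=|\{u\in C_r:u\sigma v\in X\}|$ if $v$ is light, and $w_{r,\sigma}(v)=0$ if $v$ is heavy. Whenever $w_{r,\sigma}\not\equiv0$, form the contrast $c_{r,\sigma}=(C_r\sigma,\ C_{\tau(r,\sigma)},\ w_{r,\sigma})$.
> 4. Request the strengths of these contrasts. If every answer is at most $Kg$, return $R$ and $\tau$.
> 5. Otherwise take the first contrast $c=(B,B',w)$ whose answer $a$ exceeds $Kg$, and let $t=t_c/(a+g)$. Split $B$ into halves, request the average of $t$ on each, and keep the half with the larger answer. Continue until one string $u$ is left. Obtain $u'\in B'$ in the same way, keeping the smaller answers.
> 6. Add the column $(t,y)$ for every proper suffix $y$ of $u$ or of $u'$.

The triples in Step 3 satisfy (1). This is clear for $c_0$. For $c_{r,\sigma}$, the total weight is at most $LT\le s^2$. Each weight is at most $s$ because $v$ is light, and it is at most $|C_r|$ by definition. It is also at most $|C_{\tau(r,\sigma)}|$, because every counted $u$ has $u\sigma\in C_{\tau(r,\sigma)}$.

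The function $t$ in Step 5 is a test, since $a+g\ge\|c\|$ and $a+g\ge g\ge\sqrt s$.

**Lemma 3.** *The procedure keeps $|R|\le n$. It returns after at most $n^2|\Sigma|+1$ rounds and at most $M$ requests.*

**Proof:** The members of $R$ are pairwise separated, so $|R|\le n$. Consider a round that reaches Step 5. By (2),
$$t(B)-t(B')\ge\frac{(a-g)^2}{a+g}\ge a-3g>(8\ell+4h)g .$$
The average over a set is a convex combination of the averages over its halves. Each halving therefore loses at most $2g$, and there are at most $h$ halvings on each side. Hence $t(u)-t(u')>8\ell g$.

All strings in $B\cup B'$ reach the same state under $\tau$, so $[u]=[u']$. One of $u$ and $u'$, call it $x$, thus satisfies $|t(x)-t([x])|>4\ell g$. We have $|x|\le\ell$. Consider the sequence
$$t\big([x_1\cdots x_i]\,x_{i+1}\cdots x_{|x|}\big),\qquad i=0,\dots,|x|,$$
which begins at $t(x)$ and ends at $t([x])$. Two consecutive terms must differ by more than $4g$. That is, for some $r\in R$, $\sigma\in\Sigma$ and proper suffix $y$ of $x$,
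$$|t(r\sigma y)-t(\tau(r,\sigma)\,y)|>4g .$$
The new column $(t,y)$ separates $r\sigma$ from $\tau(r,\sigma)$, and these rows were not separated before. Over the whole run there are at most $n^2|\Sigma|$ pairs in $R\Sigma\times R$, which bounds the number of rounds.

Each round requests at most $n|\Sigma|+1$ strengths and $4h$ averages in Steps 4 and 5. It adds at most $2\ell$ columns, each of which eventually has at most $n|\Sigma|+1$ entries. The total is at most $M$. ∎

The next lemma says that the final classes predict $F$ well on the list.

**Lemma 4.** *Write each $x\in X\setminus H$ as $x=u_xz_x$ with $z_x\in Z$, and let $C(x)=C_{[u_x]}$. When the procedure returns,*
$$\sum_{x\in X\setminus H}\big(F(x)-F_{C(x)}(z_x)\big)^2\le\ell\,(n|\Sigma|+1)(K+1)^2g^2 .$$

**Proof:** For $0\le i\le|u_x|$, let $p_i(x)=F_{C_{[x_1\cdots x_i]}}(x_{i+1}\cdots x_{|x|})$. The last of these values is $F_{C(x)}(z_x)$, and $F(x)-p_0(x)=f_{c_0}(x)$.

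For $1\le i\le|u_x|$, put $r=[x_1\cdots x_{i-1}]$, $\sigma=x_i$ and $v=x_{i+1}\cdots x_{|x|}$. The string $v$ is light because it ends in $z_x$, and
$$p_{i-1}(x)-p_i(x)=F_{C_r\sigma}(v)-F_{C_{\tau(r,\sigma)}}(v)=f_{c_{r,\sigma}}(v).$$
A given triple $(r,\sigma,v)$ arises from at most $w_{r,\sigma}(v)$ pairs $(x,i)$.

Each $x$ gives a telescoping sum of at most $\ell$ terms. By Cauchy–Schwarz, the sum in the lemma is at most $\ell\sum_c\|c\|^2$, taken over the contrasts of the last round. There are at most $n|\Sigma|+1$ of them, and each has strength at most $(K+1)g$. ∎

### 5.3. Making the partition independent of the errors

Draw $b_1,\dots,b_M$ independently and uniformly from $\{0,\dots,g-1\}$, and let
$$\mathrm{round}_i(y)=g\lfloor(y+b_i)/g\rfloor .$$

In the *actual run*, the $i$th request, for a statistic $\varphi$, is answered by $\mathrm{round}_i(\hat\varphi)$. If a bound of Lemma 3 is about to be exceeded, we stop and output a trivial automaton.

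In the *ideal run*, which is used only in the analysis, the answer is $\mathrm{round}_i(\varphi)$. This is within $g$ of $\varphi$, so Lemmas 3 and 4 apply. The ideal run is determined by $A$, $\eta$, $X$ and the $b_i$. In particular, it is independent of $\mathcal E$.

**Lemma 5.** *With probability at least $1-\delta/2$, the two runs coincide.*

**Proof:** Let $\varphi_i$ be the $i$th request of the ideal run, if there is one. Condition on $b_1,\dots,b_{i-1}$. This fixes the request and leaves the distribution of $(\mathcal E,b_i)$ unchanged.

For $y\le y'$, the values $\mathrm{round}_i(y)$ and $\mathrm{round}_i(y')$ differ only if some integer in $(y,y']$ is congruent to $-b_i$ modulo $g$. This has probability at most $(y'-y+1)/g$. By Lemma 2,
$$\Pr[\mathrm{round}_i(\hat\varphi_i)\ne\mathrm{round}_i(\varphi_i)]\le\frac{14\sqrt{\ell s}+1}{g}\le\frac{\delta}{2M}.$$
With probability at least $1-\delta/2$, none of these at most $M$ events occurs. In that case, by induction on $i$, the two runs make the same requests and receive the same answers. ∎

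### 5.4. Labeling by majority

The hypothesis $A'$ rejects every heavy string. To a string $uz$ with $z\in Z$ it gives the sign of $\mathcal E_{C_{[u]}}(z)$. It rejects if there is a tie or if the class is empty.

**Lemma 6.** *A DFA for $A'$ with at most $n\ell|\Sigma|s$ states can be built in polynomial time.*

**Proof:** We combine $\tau$ with a string matching automaton [1]. After reading $x$, the state is $([u],y)$, where $x=uy$ and $y$ is the longest suffix of $x$ that is a prefix of a member of $Z$. There are at most $\ell|Z|$ choices of $y$.

On reading $\sigma$, the new $y$ is a suffix of $y\sigma$, and the first coordinate is updated by running $\tau$ on the discarded letters. If $x$ has a suffix $z\in Z$, then $z$ is a suffix of $y$. The state therefore determines both $z$ and the class of the prefix preceding it, and so it determines $A'(x)$. ∎

## 6. Combining the Stages

Consider the classes of the ideal run, and let
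$$W=\sum_{x\in X\setminus H}\big(\mathcal E_{C(x)}(z_x)-F_{C(x)}(z_x)\big)^2 .$$
The classes are independent of $\mathcal E$. Given the classes, the term of $x$ has expectation at most $1/|C(x)|$. At most $|C_r|$ members of $X$ share a given pair $(r,z)$. Thus $\mathbb EW\le n|Z|\le n|\Sigma|s$.

By Markov's inequality and Lemma 5, with probability at least $1-\delta$ the two runs coincide and $W\le2n|\Sigma|s/\delta$.

If $x\in X\setminus H$ is mislabeled, then $|\mathcal E_{C(x)}(z_x)-F(x)|\ge\rho$. By Lemma 4, the number of mislabeled members of $X$ is then at most
$$s+\frac2{\rho^2}\Big(\ell(n|\Sigma|+1)(K+1)^2g^2+\frac{2n|\Sigma|s}{\delta}\Big).$$
Since $g^2=O(M^2\ell s/\delta^2)$, this is linear in $s$. Substituting the bounds on $K$, $M$ and $s$ gives our main theorem.

**Theorem 1.** *Let $X$ be any set of $T$ strings of length at most $L$, and let the expert be four-wise independent with unknown rate at most $1/2-\gamma$. In time polynomial in $T,n,L,|\Sigma|$ and $1/\delta$, the algorithm outputs a DFA with $O(n|\Sigma|L^{3/2}\sqrt T)$ states. With probability at least $1-\delta$, the number of members of $X$ that it mislabels is*
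$$O\!\left(\frac{(n|\Sigma|L)^7}{\gamma^2\delta^2}\,\sqrt T\right).$$

The hypothesis is much smaller than the list, so it generalizes when the list is a random sample.

**Theorem 2.** *There is a polynomial $P$ in $n,L,|\Sigma|,1/\gamma$ and $1/\delta$ with the following property. Let $D$ be any distribution on strings of length at most $L$, let $0<\epsilon<1$, and let $m=\lceil P/\epsilon^2\rceil$. From $m$ unlabeled samples of $D$ and a four-wise independent expert of rate at most $1/2-\gamma$, we can compute in polynomial time a DFA $A'$ such that, with probability at least $1-\delta$,*
$$\Pr_{x\sim D}[A'(x)\ne A(x)]\le\epsilon+D\big(\{x:D(x)>1/m\}\big).$$

**Proof:** Apply Theorem 1, with $\delta/2$, to the set $X$ of distinct samples. Here $T\le\min(m,|\Sigma|^\ell)$. Automata with at most $N$ states accept at most $2^NN^{N|\Sigma|}$ different languages. So there is a polynomial $P_1$ such that the output lies in a fixed family of at most $e^{P_1\sqrt m}$ languages, and with probability at least $1-\delta/2$ it mislabels at most $P_1\sqrt m$ members of $X$.

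Fix a language in the family. Call $x$ *bad* if this language mislabels it and $D(x)\le1/m$. Suppose that the bad strings have total weight more than $\epsilon$. As long as fewer than $\epsilon m/2$ distinct bad strings have been drawn, the next sample is a new bad string with probability at least $\epsilon/2$. Hence the probability that $X$ contains fewer than $\epsilon m/4$ bad strings is at most
$$\Pr[\mathrm{Bin}(m,\epsilon/2)<\epsilon m/4]\le e^{-\epsilon m/16}.$$

Choose $P$ with $\sqrt P>16(P_1+\ln(2/\delta))$. Since $\epsilon m\ge\sqrt{Pm}$, a union bound over the family costs at most $\delta/2$. Also $\epsilon m/4>P_1\sqrt m$. So with probability at least $1-\delta$, the bad strings of the output have weight at most $\epsilon$. ∎

For the uniform distribution considered in [16], the second term vanishes whenever $\epsilon\ge\sqrt{2P}\,|\Sigma|^{-L/2}$.

## 7. The Limits of Correction

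In Subsections 7.1 and 7.2, a *procedure* may be randomized, has unlimited time, and sees the whole function $\mathcal E$.

### 7.1. Three-wise independent errors

A three-wise independent error pattern can itself be computed by a small automaton. We build the target from such patterns, so that the learner cannot tell which pattern is the noise.

**Theorem 3.** *For every $0<\eta<1/2$ and $\epsilon>0$ there is a constant $C$ with the following property. For every $\Sigma$ and $L$ there is a joint distribution of a target with at most $CL$ states and an expert such that:*

1. *Conditioned on the target, the expert is three-wise independent of rate $\eta$.*
2. *Every procedure mislabels each string of length at most $L$ with probability at least $\eta-\epsilon$.*

**Proof:** Choose $b$ and a set $\Gamma\subseteq\mathbb F_2^b$ whose density $\eta'$ lies in $[\eta-\epsilon/2,\eta]$. Choose $m$ with $e^{-2m(1/2-\eta)^2}\le\epsilon/2$. For $1\le i\le m$ and $|x|\le L$, let
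$$\psi_i(x)=a_i+\sum_{j\le|x|}a_{i,j,x_j},$$
where all coefficients are independent and uniform in $\mathbb F_2^b$. Let $N_i(x)=-1$ if $\psi_i(x)\in\Gamma$, and $N_i(x)=1$ otherwise.

The map $\psi_i$ is a random affine function of the indicator vector of $\{(j,x_j):j\le|x|\}$. Any three distinct vectors over $\mathbb F_2$ are affinely independent. Hence the values of $N_i$ are three-wise independent, and each is $-1$ with probability $\eta'$. Let $N_0$ have fully independent values in $\{-1,1\}$, each equal to $-1$ with probability $(\eta-\eta')/(1-2\eta')$.

Draw $I$ uniformly from $\{1,\dots,m\}$. On strings of length at most $L$, set
$$A=\prod_{1\le i\le m,\ i\ne I}N_i,\qquad \mathcal E=\prod_{i=0}^mN_i .$$
The target rejects all longer strings, and on these the expert errs independently with probability $\eta$.

A DFA for $A$ stores the position and $m-1$ partial sums, so $2^{b(m-1)}(L+1)+1$ states suffice. The error pattern on the short strings is $N_0N_I$. It is three-wise independent of rate $\eta$, and it is independent of $A$. This proves the first claim.

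For the second claim, reveal $N_0,\dots,N_m$ to the procedure in addition to $\mathcal E$. The index $I$ is still uniform, and guessing $A(x)$ is equivalent to guessing $N_I(x)$. Let $p$ be the fraction of indices $1\le i\le m$ with $N_i(x)=-1$. The probability of a wrong guess is at least
$$\mathbb E\min(p,1-p)\ge\mathbb Ep-\Pr[p>1/2]\ge\eta'-\epsilon/2\ge\eta-\epsilon,$$
by Hoeffding's inequality. ∎

So for every procedure and every distribution on these strings, some target and expert force an expected error of at least $\eta-\epsilon$. Copying the expert already achieves $\eta$.

### 7.2. Any constant degree of independence

We hide a random language of about $\sqrt T$ strings. The answers of an expert for this language will be statistically close to those of a $k$-wise independent expert for the *empty* language.

Let $\mu_0$ be the product distribution on $\{-1,1\}^X$ in which each coordinate is $1$ with probability $\eta$, where $0<\eta<1/2$. Let $\chi_x$ be the $x$th coordinate, normalized to have mean 0 and variance 1 under $\mu_0$, and let $\chi_S=\prod_{x\in S}\chi_x$. We use the following hypercontractive inequality [13, Chapter 10]: every polynomial $\phi$ of degree at most $k$ satisfies
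$$\mathbb E_{\mu_0}\phi^4\le(9/\eta)^k(\mathbb E_{\mu_0}\phi^2)^2.$$
By Hölder's inequality, this implies $\|\phi\|_2\le(9/\eta)^{k/2}\|\phi\|_1$, with norms taken under $\mu_0$.

**Lemma 7.** *Let $\mu$ be a distribution on $\{-1,1\}^X$, and let $\omega^2=\sum_{1\le|S|\le k}(\mathbb E_\mu\chi_S)^2$. Then $\mu$ is within total variation distance $(9/\eta)^{k/2}\omega$ of a distribution that agrees with $\mu_0$ on every $k$ coordinates.*

**Proof:** Let $\mathcal K$ be the polytope of such distributions. By the minimax theorem, the distance from $\mu$ to $\mathcal K$ equals $\mathbb E_\mu f-\max_{\mu'\in\mathcal K}\mathbb E_{\mu'}f$ for some $f$ with values in $[0,1]$. By linear programming duality, this maximum equals $\mathbb E_{\mu_0}\phi$ for some polynomial $\phi\ge f$ of degree at most $k$.

In particular $\phi\ge0$, so $\|\phi\|_1=\mathbb E_{\mu_0}\phi\le1$. Expanding $\phi$ in the orthonormal basis $\chi_S$, we bound the distance by
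$$\mathbb E_\mu\phi-\mathbb E_{\mu_0}\phi\le\omega\|\phi\|_2\le(9/\eta)^{k/2}\omega.\qquad\blacksquare$$

**Lemma 8.** *Let $L=p+2J$, where $p$ and $J$ are nonnegative integers, and let $\Lambda=2^kL$. There is a random set $\Delta\subseteq\{0,1\}^L$ of size $2^J$, always accepted by a DFA with $O_k(L^{k+1})$ states, such that*
$$\sum_{1\le|S|\le k}\Pr[S\subseteq\Delta]^2\le3\cdot2^{-p}\Lambda^{k-1}.$$

**Proof:** Take layers $0,\dots,J$, each with $q=k^2L\Lambda^{k-1}$ nodes, and fix a start node in layer 0. Every node outside the last layer has four outgoing edges, labeled by the four two-bit strings. Make the following choices independently and uniformly:

- the *wiring*, which sends each edge to a node of the next layer;
- for each node, two of its four edges, which are called *open*;
- a *password* in $\{0,1\}^p$.

The set $\Delta$ consists of the password followed by the label of any open path of length $J$ from the start node. Its size and its number of states are as claimed.

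Let $\Delta'$ use the same wiring, with a fresh password and fresh open edges. By Jensen's inequality over the wiring, $\Pr[S\subseteq\Delta]^2\le\Pr[S\subseteq\Delta\cap\Delta']$. The sum in the lemma is therefore at most
$$\mathbb E|\Delta\cap\Delta'|^k=2^{-p}\,\mathbb EY^k,$$
where $Y$ counts the paths of length $J$ that are open in both copies. Call such paths, and such edges, *common*. The numbers of common edges leaving different nodes are independent. Each is at most 2 and has mean 1.

Give an ordered $k$-tuple of common paths of length $i$ the weight $\Lambda^{-j}$, where $j$ is its number of distinct endpoints. Let $\Phi_i$ be the total weight of these tuples. Then $\Phi_0=1/\Lambda$ and $Y^k\le\Lambda^k\Phi_J$.

Condition on all choices for the edges leaving layers $0,\dots,i-1$, and fix a tuple with $j$ distinct endpoints. It has at most $2^k$ extensions by common edges, and each extension uses $j'$ distinct new edges for some $j\le j'\le k$. The number of extensions with $j'=j$ is a product of $j$ independent variables of mean 1, so it has mean 1.

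The $j'$ new edges of an extension lead to distinct nodes, except with probability at most $k^2/q$. The expected weight of the extension is therefore at most
$$\Lambda^{-j'}+\frac{k^2}{q\Lambda}=\Lambda^{-j'}+\frac{\Lambda^{-k}}L\le\Big(1+\frac1L\Big)\Lambda^{-j'}.$$
The expected total weight of all extensions of the tuple is then at most
$$\Big(1+\frac1L\Big)\big(\Lambda^{-j}+2^k\Lambda^{-j-1}\big)=\Big(1+\frac1L\Big)^2\Lambda^{-j}.$$
Hence $\mathbb E\Phi_J\le(1+1/L)^{2J}/\Lambda\le3/\Lambda$, and $\mathbb EY^k\le3\Lambda^{k-1}$. ∎

**Theorem 4.** *Fix $k\ge1$ and $0<\eta<1/2$. Let $X=\{0,1\}^L$ and $T=2^L$, with $L$ sufficiently large. For every procedure there are a target with $O(L^{k+1})$ states and a $k$-wise independent expert of rate $\eta$ on which, with probability at least $1/3$, the procedure mislabels $\Omega(\sqrt T/L^{(k-1)/2})$ members of $X$.*

**Proof:** Let $p$ be the least integer with the parity of $L$ such that $2^p\ge27(3/\eta)^{2k}\Lambda^{k-1}$. Then $2^J=\sqrt T\,2^{-p/2}=\Omega(\sqrt T/L^{(k-1)/2})$.

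Draw the target language $\Delta$ from Lemma 8, and let the expert's errors be fully independent. Let $\mu$ be the resulting distribution of the answers on $X$, averaged over $\Delta$. Then
$$\mathbb E_\mu\chi_S=\Big(\frac{1-2\eta}{\sqrt{\eta(1-\eta)}}\Big)^{|S|}\Pr[S\subseteq\Delta],$$
so $\omega^2\le3\eta^{-k}2^{-p}\Lambda^{k-1}$.

By Lemma 7, $\mu$ is within distance $1/3$ of a distribution $\mu'$ that agrees with $\mu_0$ on every $k$ coordinates. Extended by independent errors outside $X$, the distribution $\mu'$ is a $k$-wise independent expert of rate $\eta$ for the empty language. The answers outside $X$ have the same distribution in both cases.

Let $\mathcal G$ be the event that the procedure accepts at least $2^{J-1}$ members of $X$. It makes at least $2^{J-1}$ mistakes if $\mathcal G$ holds and the target is empty, and also if $\mathcal G$ fails and the target is $\Delta$. Since
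$$\Pr_{\mu'}[\mathcal G]+\Pr_\mu[\text{not }\mathcal G]\ge2/3,$$
one of these probabilities is at least $1/3$. In the second case, averaging gives a fixed $\Delta$ with the same property. ∎

For every fixed $k\ge4$, Theorems 1 and 4 thus agree on these instances up to factors polylogarithmic in $T$. Taking $D$ uniform on $X$ also shows that the threshold $\epsilon^2/P$ in Theorem 2 cannot be replaced by $\epsilon^{2-\beta}/P'$, for any constant $0<\beta<2$ and any polynomial $P'$.

### 7.3. Fully independent errors

With fully independent errors, the $n$-state DFA that best fits the expert on $X$ makes only $O((n|\Sigma|\log 2n+\log\frac1\delta)/\gamma^2)$ mistakes, by Hoeffding's inequality and a union bound. Any remaining obstacle is therefore computational.

The *hypergraphic planted clique conjecture* [11], [21] is the following statement, for all fixed $d\ge2$ and $\theta>0$. Take a random $d$-uniform hypergraph on $N$ vertices with edge probability $1/2$. No randomized polynomial time test distinguishes it from one in which a random set of $\lfloor N^{1/2-\theta}\rfloor$ vertices has been made a clique, with the two error probabilities summing to at most $1/2$ for all large $N$.

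**Theorem 5.** *Assume this conjecture, and fix $C>0$ and $0<\beta<1/2$. Let $X=\{0,1\}^L$ and $T=2^L$, and let the errors be fully independent of rate $1/3$. No algorithm running in time $\mathrm{poly}(T,n)$ can guarantee, for every target, at most $(nL)^CT^{1/2-\beta}$ mistakes with probability $9/10$.*

**Proof:** Fix an integer $d>\max(2,2C/\beta)$, and let the clique size be $\kappa=\lfloor N^{(1-\beta)/2}\rfloor$. Choose $d$ disjoint blocks of $2^b$ vertices, where $b=\lfloor\log_2(N/d)\rfloor$, and let $L=db$. A member of $X$ names one vertex from each block, and $T=\Theta(N^d)$.

We simulate an expert as follows, storing each answer for reuse. If $x\in X$ names an edge, answer $1$ with probability $2/3$. If it names a non-edge, answer $-1$. Outside $X$, answer $1$ with probability $1/3$.

Without a clique, this is an independent expert of rate $1/3$ for the empty language. Given a clique, it is such an expert for the set $\Delta$ of strings that name only clique vertices. Concatenating one prefix tree per block gives a DFA for $\Delta$ with at most $n=\kappa b+2$ states. For large $N$ we have $nL\le N$.

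With probability $1-o(1)$, each block contains at least $\kappa/(4d)$ clique vertices, and then $|\Delta|=\Omega(T^{1/2-\beta/2})$. The supposed mistake bound is $O(T^{C/d+1/2-\beta})=o(T^{1/2-\beta/2})$.

Declare that a clique is present when the number of accepted members of $X$ exceeds the mistake bound. The two error probabilities sum to at most $1/5+o(1)$, contradicting the conjecture. ∎

## 8. Further Research

We have determined the dependence on $T$, but we have not tried to optimize the polynomial in Theorem 1. Its true order in $n$ and $L$ is open.

For procedures with unlimited time, about $\sqrt T$ errors can be forced for every constant $k$, while only $\tilde O(n|\Sigma|/\gamma^2)$ remain under full independence. It would be interesting to locate the transition as $k$ grows with $n$ and $L$.

Finally, our estimates rely on a common error rate for all strings. If each string has its own rate, at most $1/2-\gamma$, we do not know whether four-wise independence still gives the exponent $1/2$.
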